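# Controlling for discrete unmeasured confounding beyond piecewise affine mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Burauel, Eberhardt and Besserve showed that a causal mechanism can be identified despite a hidden discrete confounder if cause and effect are a piecewise affine image of a Gaussian mixture. They left open what happens outside this class. We obtain their conclusion for a much larger one. The cause may have any distribution with connected support. A scalar effect may depend on the cause through any continuous function, and on its noise through any strictly monotone function built from arithmetic, exponentials, logarithms and inversion. This includes sigmoid, tanh, softplus and spline networks. The noise components need not be Gaussian. We also treat vector effects, discrete causes and causal graphs, and give counterexamples that mark the limits of these results. The main tool is Ax's transcendence theorem.

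## 1 Introduction

When a cause $X$ and an effect $Y$ share a hidden common cause, $P(X,Y)$ does not determine $P(Y\mid \mathrm{do}(X))$. Without instruments or proxies, identification has to come from the model class. Burauel, Eberhardt and Besserve [4] found such a class for discrete confounders: piecewise affine mechanisms with Gaussian mixture noise. Their proof rests on a theorem of Kivva et al. [9], and needs the observed density to be locally a Gaussian mixture. A smooth nonlinearity, or a product between cause and noise, generally destroys this property.

We show that the property is not needed. Changing the weights of a Gaussian mixture by a monotone transformation requires something like the Gaussian distribution function $\Phi$. We prove that exponentials and logarithms cannot do it, even implicitly. For each value of the cause, this leaves finitely many candidate mechanisms, and continuity in the cause selects one. The resulting Theorem 3.4 contains the theorem of [4] wherever that theorem determines the whole mechanism. A second result, Theorem 3.8, identifies causal effects for all invertible semialgebraic mechanisms in any dimension.

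**Notations.** We write $g_\#\mu$ for the image of a measure $\mu$ under $g$, $f_x$ for $f(x,\cdot)$, and $u_{<i}$ for $(u_1,\dots,u_{i-1})$. A tilde marks a competing model. A *log-polynomial* distribution has density $e^{-P}$ on $\mathbb R^m$ for a real polynomial $P$, necessarily of degree at least two. Nondegenerate Gaussians are the case of degree two. Higher degrees allow skewness and several modes.

## 2 Background

**Confounded cause-effect model.** We consider
$$Y:=f(X,Z),\qquad X\in\mathbb R^n,\quad Y,Z\in\mathbb R^m,\tag{2.1}$$
where the unobserved noise $Z$ may be dependent on $X$. The interventional distribution is $P(Y\mid\mathrm{do}(X=x))=(f_x)_\#P(Z)$.

**Identifiability in the piecewise affine case.** In [4], $f$ is continuous and piecewise affine with finitely many pieces (CDPA), and each $f_x$ is injective. The cause is $X=f_X(Z_X)$ with $f_X$ CDPA and invertible. Given discrete variables $(L,Q)$, the noises $Z_X$ and $Z$ are independent Gaussians whose parameters depend on $L$ and $Q$ respectively. The conclusion [4, Theorem 3.4] is that $f$ is determined up to an invertible affine reparameterization of $Z$.

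**Exponentially algebraic functions.** The following notion goes back to Liouville; see [6]. A real function $h$ is *exponentially algebraic at $t_0$* if there are complex-valued analytic functions $y=(y_1,\dots,y_N)$ near $t_0$, with $y_1=h$, and complex polynomials $G_1,\dots,G_N$ such that
$$G_i(t,y_1,\dots,y_N,e^{y_1},\dots,e^{y_N})=0,\qquad i=1,\dots,N,\tag{2.2}$$
and the Jacobian of this system with respect to $y$ is invertible at $t_0$.

We call a continuous function on an open interval *piecewise exponentially algebraic* (PEA) if it has this property at all but countably many points. The class contains polynomials, $\exp$, $\log$, $\sin$ and $|\cdot|$. It is closed under arithmetic, composition and inversion (Lemma A.1). It therefore contains the functions computed by networks of any size with ReLU, sigmoid, tanh, softplus, ELU or SiLU activations, as well as polynomial and rational splines.

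We use the following case of [1, Theorem 3].

**Theorem 2.1 (Ax).** *Let $w_1,\dots,w_N$, with $N\ge1$, be germs of holomorphic functions of one variable that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(w_1,\dots,w_N,e^{w_1},\dots,e^{w_N})$ has transcendence degree at least $N+1$ over $\mathbb C$.*

## 3 Theoretical framework

### 3.1 General setting

Call a map $\gamma$ from an open box in $\mathbb R^m$, possibly all of $\mathbb R^m$, to $\mathbb R^m$ *admissible* if it is continuous and each $\gamma_i$ depends only on $u_1,\dots,u_i$ and is strictly monotone and PEA in $u_i$ for every fixed $u_{<i}$.

**Assumption 3.1.** The mechanism is $f(x,z)=T(x,A(x,z))$, where $A,T:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$, the map $A$ is CDPA with every $A_x$ injective, and $T$ is continuous with every $T_x$ admissible.

The choice $T(x,u)=u$ gives the mechanisms of [4]. For $m=1$, the assumption covers every continuous $f$ that is strictly monotone and PEA in $z$. For $m>1$, $T$ may be any stack of autoregressive flow layers [12] in a fixed variable order, with affine, sigmoidal or spline transformers and arbitrary continuous conditioners.

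**Assumption 3.2.** There is a finite-valued variable $Q$ such that $Z$ is independent of $X$ given $Q$. Each component $\mu_q=P(Z\mid Q=q)$ is Gaussian, possibly degenerate. If $m=1$, components may also be log-polynomial.

We discard values of $Q$ with probability zero, and call $q$ *regular* if $\mu_q$ has a density. The number of components is unknown and may differ between models.

**Assumption 3.3.** The support $\mathcal X$ of $X$ is connected. The event that $Q$ is regular has positive probability, and conditionally on it $X$ still has support $\mathcal X$.

If all components are regular, this asks only that $\mathcal X$ be connected. The cause needs neither a structural equation nor a density, and $P(Q=q\mid X=x)$ may vanish on large sets.

### 3.2 Identifiability

**Theorem 3.4.** *Let two models satisfy Assumptions 3.1 and 3.2 and induce the same $P(X,Y)$. Let the first satisfy Assumption 3.3. Then there are an invertible matrix $S$ and a vector $b$ such that*
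$$f(x,z)=\tilde f(x,Sz+b)\qquad\text{for all }x\in\mathcal X,\ z\in\mathbb R^m,$$
*and $(X,SZ+b)$ has the same distribution as $(\tilde X,\tilde Z)$.*

*Sketch of the proof (the full proof is in Appendix B).* We study the map $g_x=\tilde f_x^{-1}\circ f_x$ between the two conditional noise distributions.

**(1)** In one dimension, the change of variables formula is a linear relation between terms $e^{-P(z)}$ and $g_x'(z)e^{-\tilde P(g_x(z))}$. Ax's theorem provides derivations that separate these terms, and a count of poles then shows that $g_x$ is locally affine. Induction extends this to triangular maps.

**(2)** Continuity and injectivity make $g_x$ a single affine map.

**(3)** That map belongs to a finite list that does not depend on $x$. It is therefore constant on the connected set $\mathcal X$. ∎

To recover the result of [4], suppose that some pair $(l,q)$ of positive probability has both covariances positive definite, as in [4, Proposition 3.6]. Then our assumptions hold with $\mathcal X=\mathbb R^n$. This condition is not listed in their main theorem, but it is needed for the identity to hold at all $(x,z)$. Without it, $(X,Z)$ is supported on a closed null set, off which $f$ can be altered.

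**Identification of causal effects.** The affine ambiguity cancels from interventional and counterfactual quantities.

**Proposition 3.5.** *In the setting of Theorem 3.4, the two models have the same $P(Y\mid\mathrm{do}(X=x))$ for every $x\in\mathcal X$. They also have the same counterfactual map $f_{x'}\circ f_x^{-1}$ for all $x,x'\in\mathcal X$.*

**Discrete causes.** Overlap can replace connectedness. This covers binary treatments.

**Proposition 3.6.** *Let $m=1$. Let two models satisfy Assumptions 3.1 and 3.2 and induce the same $P(X,Y)$. Suppose that in both models the mechanism is increasing in $z$, all components are regular, and $P(Q=q\mid X)>0$ almost surely for every $q$. Then the conclusion of Theorem 3.4 holds for any distribution of $X$.*

**Causal graphs.** Since the distribution of the cause is free, Theorem 3.4 can be applied one node at a time.

**Corollary 3.7.** *Consider models $V_i:=f_i(V_{<i},Z_i)$, $i=1,\dots,d$, with scalar variables in a known causal order. Assume that each $f_i$ is continuous and each $f_i(v,\cdot)$ is a PEA bijection of $\mathbb R$. Assume that, given a finite hidden variable $H$, the $Z_i$ are independent and log-polynomial. Then $P(V)$ determines all mechanisms and the joint noise distribution, up to an invertible affine map of each $Z_i$. In particular, it determines the graph and all interventional and counterfactual distributions.*

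### 3.3 Vector effects without triangular structure

A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Examples are ReLU networks with multiplicative gates, and coupling flows made of piecewise rational functions with arbitrary permutations between layers.

**Theorem 3.8.** *Let two models induce the same $P(X,Y)$. In each, suppose that $f$ is continuous, that every $f_x$ is a semialgebraic bijection of $\mathbb R^m$, and that $Z$ is independent of $X$ given a finite $Q$, with pairwise distinct log-polynomial components. In the first model, suppose that $X$ given $Q=q$ has the same connected support $\mathcal X$ for every $q$.*

*Then there is a bijection $\sigma$ between the components such that, for every $q$,*
$$(f_x)_\#\mu_q=(\tilde f_x)_\#\tilde\mu_{\sigma(q)}\qquad\text{for all }x\in\mathcal X,$$
*and $P(Q=q\mid X=x)=P(\tilde Q=\sigma(q)\mid \tilde X=x)$ for almost all $x$. Consequently, the models have the same $P(Y\mid\mathrm{do}(X=x))$ for all $x\in\mathcal X$.*

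## 4 Counterexamples

**Proposition 4.1.** *Under each of the following changes to the assumptions of Theorem 3.4, the interventional distribution is no longer identifiable.*

1. *For $m=1$, allow the single function $\Phi$ as a further building block of the mechanism.*
2. *For $m=1$, allow logistic components.*
3. *For $m=2$, allow injective analytic mechanisms built from arithmetic, $\exp$ and square roots, without triangular structure.*
4. *Allow $\mathcal X$ to be disconnected.*

*Moreover, counterfactual maps are not identifiable under the assumptions of Theorem 3.8.*

By item 1, "PEA" cannot be replaced by "analytic". Nor can the activation $\mathrm{GELU}(z)=z\Phi(z)$ be added to our operations on $z$, although it may be used freely on $x$. By item 2, analyticity of the component densities is not enough. By item 3, exponentials cannot be added to Theorem 3.8.

## 5 Discussion

The closest work is [4], from which we take the model and the form of the conclusion. The underlying theorem of [9] has been extended to degenerate mixtures [17], and to discontinuous and non-injective decoders under genericity and boundary conditions [15]. Both extensions remain piecewise affine. We relax that restriction and keep continuity and injectivity, so our results do not contain those of [15]. With $X$ constant, Theorem 3.4 gives affine identifiability of latent Gaussian mixtures under smooth admissible decoders. Analytic decoders are treated in [10] for Laplace-like sources, whose densities have kinks.

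Other approaches to discrete confounding use extra data or yield sets of possible effects. Saha, Bates and Shah [14] use several views of the confounder. Jun and Zincenko [7] obtain sharp identified sets for a binary treatment with Gaussian mixture outcomes. They let each latent type respond freely to treatment, whereas Proposition 3.6 assumes a shared monotone mechanism. Counterfactuals in bijective models are identified in [11] when there is no confounding, or when an instrument or an adjustment set is observed.

Several ingredients of our proofs are borrowed. Studying the map between two candidate latent spaces is standard [16]. The continuation and reflection argument in Step 2 follows [9]. The logarithmic forms and derivations of Lemma A.3 come from [1, 8], and its final differential equation is Liouville's classical one. Risch [13] and Jaoui and Kirby [6] study implicitly elementary integrals, and [6] shows that the error function is not exponentially algebraic. Our lemma concerns relations in which the unknown function appears inside several such integrals. The first three counterexamples adapt the Darmois construction [5].

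**Limitations.** These are statements about exact distributions. We give no estimator, rate or experiment. Since $\Phi$ can be approximated by PEA functions, and already by piecewise affine ones, stable estimation should be expected to require a bound on the complexity of $f$. Item 3 of Proposition 4.1 uses concentric components. We do not know whether non-triangular tanh networks become identifiable when the components are in general position.

## 6 Conclusion

Identification under discrete hidden confounding does not require piecewise affine mechanisms or a model of the cause. For scalar effects it also does not require Gaussian components. It holds because the mechanisms considered here cannot imitate a change in mixture weights. Quantitative versions of this fact are a natural next step.

# Appendices

## A Maps between mixtures

### A.1 Preliminaries

**Lemma A.1.** *(i) PEA functions are closed under sums, products, quotients by nonvanishing functions, composition, and inversion of strictly monotone functions.*

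*(ii) An admissible map $\gamma$ is a homeomorphism onto an open set. The function $J_\gamma=\prod_i|\partial_i\gamma_i|$ is finite and positive almost everywhere, and $\operatorname{vol}\gamma(E)=\int_EJ_\gamma$ for Borel sets $E$.*

*Proof.* (i) For an arithmetic operation, join the two systems (2.2) and add one equation for the result. For a composition, substitute the inner function for $t$ in the outer system. In both cases the Jacobian is block triangular with invertible diagonal blocks.

To invert $h$ where $h'\ne0$, treat $t$ as an unknown and add the equation $y_1=s$, with $s$ the new variable. The linearized old equations have kernel spanned by $(1,y')$. On this vector the linearized new equation takes the value $h'\neq0$, so the new Jacobian is invertible.

The non-exceptional points of a PEA function form an open set. On each of its components the function is analytic, so it is either constant or has countable level sets and countably many critical points. Hence the exceptional sets remain countable under these operations.

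(ii) The map is injective, so the first claim is invariance of domain. A strictly monotone PEA function is continuous, and is analytic with nonzero derivative off a countable set. It is therefore locally absolutely continuous, which gives the formula for $m=1$. The general case follows by induction and Fubini's theorem, as in [3]. ∎

A *Nash* function is an analytic function that is algebraic over the rational functions. The next fact is classical.

**Lemma A.2.** *Let $r_i,s_i$ be finitely many Nash functions on a connected open set, with $s_i-s_j$ nonconstant for $i\ne j$. If $\sum_i r_ie^{s_i}=0$, then all $r_i=0$. In particular, distinct log-polynomial densities are linearly independent on every nonempty open set.*

*Proof.* Suppose not. Drop the zero terms and restrict to a segment on which the $r_i$ remain nonzero and the differences remain nonconstant. Take a shortest nontrivial relation with algebraic coefficients. It has at least two terms. Dividing by the first term and differentiating gives a shorter relation, which must be trivial. So $(r_2/r_1)e^{s_2-s_1}$ is constant. Then $s_2-s_1$ and its exponential are both algebraic functions of one variable, contradicting Theorem 2.1 with $N=1$. ∎

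### A.2 One variable

**Lemma A.3.** *Let $g$ be nonconstant near $t_0$ and exponentially algebraic at $t_0$. Let $(P_k)$ and $(\tilde P_j)$ be nonempty finite lists of polynomials of degree at least two, such that no two in the same list differ by a constant. Suppose that near $t_0$*
$$\sum_k\alpha_ke^{-P_k(t)}=g'(t)\sum_j\beta_je^{-\tilde P_j(g(t))},\tag{A.1}$$
*with nonzero constants $\alpha_k,\beta_j$. Then $g$ is affine near $t_0$, and $\tilde P_j\circ g-P_1$ is constant for some $j$.*

*Proof.* **Step 1:** *A family of commuting derivations.* Take a system (2.2) with $y_1=g$, and let $\mathcal J$ be its Jacobian. Let $F$ be the field of meromorphic germs at $t_0$ generated over $\mathbb C$ by $t$, the $y_i$, the $e^{y_i}$, and the exponentials in (A.1). Since $\mathcal J$ is invertible over $F$, differentiating (2.2) shows that $F$ is closed under $D=d/dt$. The $\mathbb C$-linear derivations of $F$ form an $F$-vector space whose dimension is the transcendence degree $d$ of $F$ over $\mathbb C$.

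Let $W$ be the additive group of holomorphic germs $w\in F$ with $e^w\in F$. For a derivation $\partial$, put
$$\eta_w(\partial)=e^{-w}\,\partial(e^w)-\partial w .$$
This is additive in $w$ and vanishes for constant $w$. Also $\eta_w(D)=0$.

Suppose that $\eta_w(\partial)=0$ for all $w\in W$. Then $\partial_0=\partial-(\partial t)D$ has the same property and kills $t$. Applying $\partial_0$ to (2.2) gives $\mathcal J\,\partial_0y=0$. So $\partial_0$ kills $y$, and hence all generators of $F$. We have shown that
$$\eta_w(\partial)=0\ \text{ for all }w\in W\quad\Longrightarrow\quad\partial=(\partial t)D.\tag{A.2}$$

Choose a maximal family $w_1,\dots,w_N\in W$ that is $\mathbb Q$-linearly independent modulo constants. By Theorem 2.1, such a family exists and $N+1\le d$. Let $r(w)\in\mathbb Q^N$ be the coordinates of $w$ modulo constants. Then $\eta_w=\sum_l r_l(w)\eta_{w_l}$, and $r(w)=0$ exactly when $w$ is constant.

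Set $s=P_1(t)$ and $\delta=D/Ds$. By (A.2), the $F$-linear map
$$\partial\mapsto\big(\partial s,\ \eta_{w_1}(\partial),\dots,\eta_{w_N}(\partial)\big)\in F^{N+1}$$
is injective. Since $d\ge N+1$, it is bijective. So for each $a\in\mathbb C^N$ there is a derivation $\partial_a$ with
$$\partial_as=0,\qquad\eta_w(\partial_a)=a\cdot r(w)\quad(w\in W).$$
These span, over $F$, all derivations that kill $s$. Hence an element of $F$ is killed by every $\partial_a$ if and only if it is algebraic over $\mathbb C(s)$.

Direct calculation gives $\eta_w([\partial,\partial'])=\partial\,\eta_w(\partial')-\partial'\eta_w(\partial)$. For $\delta$ and the $\partial_a$, both $\partial s$ and all $\eta_w(\partial)$ are constants. Their commutators therefore lie in the kernel of the map above. So these derivations commute.

**Step 2:** *Isolating one exponent.* Divide (A.1) by $Ds$ and write it as $\sum_ic_i\theta_i=0$ with constants $c_i$. Here
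$$\theta_i=E_i\,\delta u_i,\qquad E_i=e^{-\Pi_i(u_i)},$$
and $(\Pi_i,u_i)$ runs over the pairs $(P_k,t)$ and $(\tilde P_j,g)$. Put $\lambda_i=a\cdot r(-\Pi_i(u_i))$. We have $\partial_aE_i=E_i(\lambda_i-\Pi_i'(u_i)\partial_au_i)$ and $\delta E_i=-E_i\Pi_i'(u_i)\delta u_i$. Since $\partial_a$ and $\delta$ commute,
$$\partial_a\theta_i=\lambda_i\theta_i+\delta(E_i\,\partial_au_i).$$
Thus $\partial_a$ acts on the complex vector space $F/\delta F$, and multiplies the class of $\theta_i$ by $\lambda_i$.

Choose $a$ outside finitely many hyperplanes and rescale it, so that $a\cdot r(-s)=1$ and $\lambda_i=1$ exactly when $\Pi_i(u_i)-s$ is constant. Eigenspaces for distinct eigenvalues are independent, so
$$\theta:=\sum_{\lambda_i=1}c_i\theta_i\in\delta F .$$
This sum contains the term of $P_1$, no other term from the left of (A.1), and at most one term from the right. Hence
$$\theta=e^{-s}\,\delta v,\qquad v=\alpha_1t-cg,$$
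where $c$ is a constant, and $c\ne0$ only if some $\tilde P_j(g)-s$ is constant. In either case $v$ is algebraic over $\mathbb C(s)$.

**Step 3:** *Reduction to algebraic functions.* Write $\theta=\delta R_0$. For $b\in\mathbb C^N$, let $\lambda(b)=b\cdot r(-s)$. Since $\partial_bv=0$, we have $\partial_b\theta=\lambda(b)\theta$. So $\partial_bR_0-\lambda(b)R_0$ is killed by $\delta$, and is a constant. Applying $\partial_a$ to it shows that $R=\partial_aR_0$ satisfies $\partial_bR=\lambda(b)R$ for all $b$. Moreover $\delta R=\partial_a\theta=\theta$.

It follows that $B=e^sR$ is killed by every $\partial_b$, so it is algebraic over $\mathbb C(s)$. The equation $\delta R=\theta$ becomes
$$dB-B\,ds=dv.\tag{A.3}$$

**Step 4:** *Counting poles.* Read (A.3) on the compact Riemann surface of the function field $\mathbb C(s,t,B)$, with $g$ adjoined if $c\neq0$.

At a point where $s$ is finite, so is $v$, because $t$ (and $g$, if $c\ne0$) is integral over $\mathbb C[s]$. If $B$ had a pole there, $dB$ would have a pole of higher order than the other two terms. So $B$ is finite there.

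At a pole of $s$ of order $e$, the function $v$ has a pole of order at most $e/2$, because the polynomials have degree at least two. Suppose that $B$ does not vanish there, and let $\beta\ge0$ be its pole order. Then $B\,ds$ has a pole of order $\beta+e+1$. The pole orders of $dB$ and $dv$ are at most $\beta+1$ and $e/2+1$, which contradicts (A.3).

So $B$ is holomorphic everywhere and vanishes at the poles of $s$. Thus $B=0$ and $v$ is constant. Since $\alpha_1\neq0$, this forces $c\ne0$, and both conclusions follow. ∎

### A.3 Triangular maps

**Lemma A.4.** *Let $p,\tilde p$ be finite positive combinations of nondegenerate Gaussian densities on $\mathbb R^m$, or of log-polynomial densities if $m=1$. Let $\gamma$ be admissible on a box $U$, and suppose that*
$$p=(\tilde p\circ\gamma)\,J_\gamma\quad\text{almost everywhere on }U.\tag{A.4}$$
*Then, on some nonempty open subset of $U$, $\gamma$ equals a lower triangular affine map that sends a component of $p$ to a component of $\tilde p$.*

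*Proof.* Merge equal components. For $m=1$, choose a non-exceptional point with $\gamma'\neq0$. Near it (A.4) holds everywhere by continuity, and Lemma A.3 applies. The resulting affine map sends one component to a multiple of another. The multiple is one, since both are probability distributions.

Let $m>1$, and write $u=(\bar u,t)$ and $\gamma=(\bar\gamma,\gamma_m)$. Factor each Gaussian into its marginal in $\bar u$ and its conditional kernel in $t$. Grouping equal kernels gives
$$p(u)=\sum_kp_k(\bar u)\,n_k(t\mid\bar u),\qquad n_k(\cdot\mid\bar u)=\mathcal N(\ell_k(\bar u),\sigma_k^2).$$
The $\ell_k$ are affine, the pairs $(\ell_k,\sigma_k)$ are distinct, and each $p_k$ is a positive combination of Gaussians. Decompose $\tilde p$ in the same way.

Two distinct kernels agree at most on a hyperplane of values of $\bar u$, and $\bar\gamma$ is a homeomorphism onto an open set. After shrinking $U$, the $n_k(\cdot\mid\bar u)$ are therefore pairwise distinct for every $\bar u$, and so are the $\tilde n_j(\cdot\mid\bar\gamma(\bar u))$.

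For almost every $\bar u$, we have $0<J_{\bar\gamma}(\bar u)<\infty$ and (A.4) holds for almost every $t$. For such $\bar u$, Lemma A.3 applies to $\gamma_m(\bar u,\cdot)$ at all but countably many $t$. It gives, for some $j$ and some sign,
$$\gamma_m(\bar u,t)=\tilde\ell_j(\bar\gamma(\bar u))\pm\frac{\tilde\sigma_j}{\sigma_1}\big(t-\ell_1(\bar u)\big).\tag{A.5}$$
Each of these finitely many equations defines a closed subset of $U$. Their union is dense, so one of them has interior. Shrink $U$ to a box on which that equation holds.

For almost every $\bar u$, (A.4) is now a linear relation between Gaussian densities in $t$ on an interval. The kernels of $\tilde p$ pull back under (A.5) to distinct densities, and the $j$th pulls back to $n_1(\cdot\mid\bar u)$. Comparing coefficients by Lemma A.2 gives
$$p_1=(\tilde p_j\circ\bar\gamma)\,J_{\bar\gamma}\quad\text{almost everywhere}.$$
By induction, $\bar\gamma$ equals on an open set a lower triangular affine map that sends a component of $p_1$ to one of $\tilde p_j$. Together with (A.5), this proves the claim. ∎

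### A.4 Semialgebraic maps

We use the following standard facts [2]. Semialgebraic sets have finite stratifications into Nash manifolds, compatible with any finite family of semialgebraic subsets. Semialgebraic maps are Nash off a closed semialgebraic set of lower dimension. Semialgebraic bijections preserve dimension. A closed semialgebraic set of dimension at most $m-2$ does not disconnect $\mathbb R^m$.

**Lemma A.5.** *Let a semialgebraic homeomorphism $g$ of $\mathbb R^m$ send a finite mixture $\sum_k\pi_k\mu_k$ to a finite mixture $\sum_j\tilde\pi_j\tilde\mu_j$. Suppose that each has positive weights and distinct log-polynomial components. Then there is a bijection $\sigma$ with $g_\#\mu_k=\tilde\mu_{\sigma(k)}$ and $\pi_k=\tilde\pi_{\sigma(k)}$.*

*Proof.* **Step 1:** *Local matching.* Write the weighted component densities as $e^{a_k}$ and $e^{\tilde a_j}$, with sums $p$ and $\tilde p$. Differences of exponents within either list are nonconstant polynomials. Choose a closed semialgebraic set $\Gamma$ of dimension less than $m$ that contains all sets $\{a_k=a_l\}$, $k\ne l$, and off which $g$ is Nash with $J=|\det Dg|>0$. On each component of $\mathbb R^m\setminus\Gamma$,
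$$\sum_ke^{a_k}=J\sum_je^{\tilde a_j\circ g}.$$
Group the terms whose exponents differ by a constant. Each group has at most one term from each side, so by Lemma A.2 it has exactly one from each, and the two are equal. This gives a bijection $\sigma$, possibly depending on the component, with $e^{a_k}=Je^{\tilde a_{\sigma(k)}\circ g}$. It also shows that $J$ is constant on the component.

The continuous function $p/(\tilde p\circ g)$ equals $J$ off $\Gamma$. It takes finitely many values on a dense set, so it is constant. Hence $g$ multiplies all volumes by a single constant $J$. Off $\Gamma$, $\sigma$ is the unique order-preserving matching between the lists $(a_k(z))_k$ and $(\tilde a_j(g(z)))_j$.

**Step 2:** *The matching is global.* The order of vanishing of a polynomial at a point is a semialgebraic function of the point. By stratification, the following therefore holds at every $z_0\in\Gamma$ outside a closed semialgebraic set of dimension at most $m-2$. Near $z_0$, the set $\Gamma$ is $\{\tau=0\}$ for an analytic coordinate $\tau$, and each $a_k-a_l$ has constant order $e_{kl}\geq 0$ along it. So $a_k-a_l$ is $\tau^{e_{kl}}$ times a nonvanishing function. The same holds for $g(\Gamma)$ and the differences $\tilde a_i-\tilde a_j$ near $g(z_0)$, with orders $\tilde e_{ij}$.

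As a homeomorphism, $g$ sends the two sides of $\Gamma$ near $z_0$ to the two sides of $g(\Gamma)$. Let $\sigma$ be the matching on the side $\tau>0$. Within a small fixed neighborhood of $z_0$, consider the set
$$\{\tau>0,\ |a_k-a_l|<\varepsilon\}.$$
As $\varepsilon\to0$, its volume is of exact order $\varepsilon^{1/e_{kl}}$ if $e_{kl}\geq1$, and it is eventually empty if $e_{kl}=0$. Its image under $g$ is the analogous set for $\tilde a_{\sigma(k)}-\tilde a_{\sigma(l)}$. Since $g$ scales volume by a constant, $e_{kl}=\tilde e_{\sigma(k)\sigma(l)}$.

Hence matched differences either both change sign across the hypersurface or both keep their sign. So $\sigma$ is also order-preserving on the side $\tau<0$, and is the matching there. The excluded set does not disconnect $\mathbb R^m$, so $\sigma$ is the same everywhere. Thus $g_\#(\pi_k\mu_k)=\tilde\pi_{\sigma(k)}\tilde\mu_{\sigma(k)}$, and comparing total masses finishes the proof. ∎

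## B Proof of main text results

### Proof of Theorem 3.4

**Step 1:** *Local affine identifiability.* For $P(X)$-almost every $x$, the conditional distributions of $Y$ in the two models agree:
$$(f_x)_\#\sum_qP(Q=q\mid X=x)\,\mu_q=(\tilde f_x)_\#\sum_rP(\tilde Q=r\mid\tilde X=x)\,\tilde\mu_r.\tag{B.1}$$
Let $G$ be the set of $x\in\mathcal X$ where (B.1) holds and some regular $q$ has positive conditional probability. By Assumption 3.3, $G$ is dense in $\mathcal X$.

Let $\mathcal M$ be the finite set of invertible matrices that occur as the linear part in $z$ of a piece of $A$. Define $\tilde{\mathcal M}$ likewise. Let $\mathcal L$ be the set of invertible affine maps $L(z)=Sz+b$ such that

- $L_\#\mu_q=\tilde\mu_r$ for some regular $q$ and $r$, and
- $\Lambda=\tilde MSM^{-1}$ is lower triangular for some $M\in\mathcal M$ and $\tilde M\in\tilde{\mathcal M}$.

This set does not depend on $x$, and it is finite. To see this, fix $q,r,M,\tilde M$. Let $C$ and $\tilde C$ be the lower triangular Cholesky factors of the covariances of $M_\#\mu_q$ and $\tilde M_\#\tilde\mu_r$. Then $\tilde C^{-1}\Lambda C$ is orthogonal and lower triangular, so it is diagonal with entries $\pm1$. This leaves at most $2^m$ choices of $S$, and the means then determine $b$.

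Fix $x\in G$. By injectivity, the full-dimensional pieces of $A_x$ are invertible. Together with Lemma A.1, this shows that $f_x$ is a homeomorphism onto an open set, and that a Borel set is null exactly when its image is null. The same holds for $\tilde f_x$. Taking absolutely continuous parts in (B.1) gives
$$(f_x)_\#(p\,dz)=(\tilde f_x)_\#(\tilde p\,dz),\tag{B.2}$$
where $p$ and $\tilde p$ are the weighted sums of the regular component densities. Both are positive and analytic.

The open set $\Omega=f_x^{-1}(\tilde f_x(\mathbb R^m))$ has null complement by (B.2), so it is dense. On it, $g=\tilde f_x^{-1}\circ f_x$ is a homeomorphism onto an open set.

Every nonempty open subset of $\Omega$ contains a nonempty open set $O$ such that $A_x$ is affine on $O$, $\tilde A_x$ is affine on $g(O)$, and $U=A_x(O)$ is a box. By Lemma A.1(i), $\gamma=\tilde T_x^{-1}\circ T_x$ is admissible on $U$. By (B.2) and Lemma A.1(ii), it satisfies (A.4) for the images of $p\,dz$ and $\tilde p\,dz$ under these two affine pieces. Lemma A.4 now shows that $g$ equals some $L\in\mathcal L$ on a nonempty open subset of $O$.

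**Step 2:** *A single affine map for each $x$.* On that open subset, $p=|\det S|\,\tilde p\circ L$. By analyticity this holds everywhere. So $L$ belongs to
$$\mathcal L_x=\{L\in\mathcal L:\ L_\#(p\,dz)=\tilde p\,dz\}.$$
The finitely many closed sets $\{z\in\mathbb R^m:f_x(z)=\tilde f_x(Lz)\}$, $L\in\mathcal L_x$, have dense union, so they cover $\mathbb R^m$. Hence $\Omega=\mathbb R^m$, and at each point $g$ agrees with a member of $\mathcal L_x$.

Two distinct members agree on a proper affine subspace, possibly empty. On a connected set avoiding these subspaces, $g$ equals a single member, by continuity. Remove from $\mathbb R^m$ the subspaces of codimension at least two, and the pairwise intersections of the distinct hyperplanes. What remains is open, dense and connected.

Near a remaining point on a hyperplane, $g$ equals some $L$ on one side and some $L'$ on the other. The map $K=L'^{-1}L$ fixes the hyperplane pointwise and preserves $p\,dz$. It is therefore an isometry for the inner product given by the inverse covariance of the normalized measure $p\,dz$. So $K$ is the identity or the reflection in the hyperplane. If it were the reflection, then for nearby $z$ on the first side we would have $g(Kz)=L'Kz=Lz=g(z)$, contradicting injectivity. Thus $L=L'$.

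By connectedness, $g$ is a single member of $\mathcal L_x$.

**Step 3:** *Independence of $x$.* The sets
$$\mathcal X_L=\{x\in\mathcal X:\ f_x=\tilde f_x\circ L\},\qquad L\in\mathcal L,$$
are closed by continuity. They are disjoint because $\tilde f_x$ is injective. There are finitely many, and they cover the dense set $G$, so they cover $\mathcal X$. Since $\mathcal X$ is connected, it equals one $\mathcal X_L$.

Finally, the continuous injection $(x,z)\mapsto(x,\tilde f(x,z))$ sends the distributions of both $(X,LZ)$ and $(\tilde X,\tilde Z)$ to $P(X,Y)$. These two distributions are therefore equal. ∎

### Proof of Proposition 3.5

With $L$ as above, $(f_x)_\#P(Z)=(\tilde f_x)_\#L_\#P(Z)=(\tilde f_x)_\#P(\tilde Z)$. Likewise, $f_{x'}\circ f_x^{-1}=\tilde f_{x'}\circ L\circ L^{-1}\circ\tilde f_x^{-1}=\tilde f_{x'}\circ\tilde f_x^{-1}$. ∎

### Proof of Proposition 3.6

Here almost every $x$ lies in $G$. Steps 1 and 2 give an affine map $L_x$ with $f_x=\tilde f_x\circ L_x$ that sends one conditional mixture to the other. It is increasing, since both mechanisms are.

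All weights are positive, so by Lemma A.2, $L_x$ maps the set of distinct components of the first model onto that of the second. It therefore sends the equally weighted mixture of the first set to that of the second. These two mixtures do not depend on $x$, and their means and variances determine an increasing affine map. So $L_x$ is the same for almost all $x$. Continuity extends the identity to $\mathcal X$, and the claim about distributions follows as in Step 3. ∎

### Proof of Corollary 3.7

Apply Theorem 3.4 with $Y=V_i$, $Q=H$ and $X=V_{<i}$, taking $X$ constant for $i=1$. The vector $V_{<i}$ is the image of $Z_{<i}$ under a homeomorphism of $\mathbb R^{i-1}$. So it has full support and is independent of $Z_i$ given $H$. We obtain invertible affine maps $L_i$ with $f_i(v,z)=\tilde f_i(v,L_iz)$ for all $v,z$. In particular, $f_i$ and $\tilde f_i$ depend on the same coordinates of $v$.

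The bijections from noise to observations then satisfy $\Psi=\tilde\Psi\circ(L_1,\dots,L_d)$. Hence $(L_iZ_i)_i$ has the distribution of $\tilde Z$. ∎

### Proof of Theorem 3.8

For almost every $x$, (B.1) holds, and Lemma A.5 applies to $\tilde f_x^{-1}\circ f_x$ and the components with positive weight at $x$. Fix $q$. The sets
$$\mathcal X_{qr}=\{x\in\mathcal X:\ (f_x)_\#\mu_q=(\tilde f_x)_\#\tilde\mu_r\}$$
are closed, by dominated convergence. They are disjoint for different $r$, because the $\tilde\mu_r$ are distinct and $\tilde f_x$ is injective. Their union contains almost every $x$ with $P(Q=q\mid X=x)>0$. It is therefore dense in $\mathcal X$, and so equal to $\mathcal X$. By connectedness, $\mathcal X=\mathcal X_{q\sigma(q)}$ for a unique $\sigma(q)$. The map $\sigma$ is injective because the $\mu_q$ are distinct.

For almost every $x$, the bijection of Lemma A.5 must be the restriction of $\sigma$ to the components with positive weight. So the conditional weights of $q$ and $\sigma(q)$ agree, and components outside the image of $\sigma$ have conditional weight zero. Since every value of $\tilde Q$ has positive probability, $\sigma$ is onto.

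Integrating over $x$ gives $P(Q=q)=P(\tilde Q=\sigma(q))$. The last claim follows from
$$P(Y\mid\mathrm{do}(X=x))=\sum_qP(Q=q)\,(f_x)_\#\mu_q.\qquad∎$$

### Proof of Proposition 4.1

For items 1 to 3, let $Q=\pm1$ with equal probability and $X\mid Q\sim\mathcal N(Q,1)$. Then $w(x)=P(Q=1\mid X=x)=(1+e^{-2x})^{-1}$ is strictly increasing.

**Items 1 and 2.** Let $F$ be $\Phi$ for item 1 and the logistic distribution function for item 2. Let $Z=Q+\varepsilon$, with $\varepsilon\sim F$ independent of $(X,Q)$, and set
$$f(x,z)=w(x)F(z-1)+(1-w(x))F(z+1).$$
This is the conditional distribution function of $Z$ given $X=x$. So $Y$ is uniform on $(0,1)$ and independent of $X$. The model $\tilde f(x,z)=F(z)$, with $\tilde Z\sim F$ independent of $X$, has the same observational distribution and no causal effect. In the first model, $\mathbb E f(x,Z)$ is strictly decreasing in $x$.

**Item 3.** Let $Z$ be independent of $X$ given $Q$, with distribution $\mathcal N(0,I_2)$ if $Q=1$ and $\mathcal N(0,2I_2)$ otherwise. The corresponding distribution functions of $|Z|^2$ are $F_+(r)=1-e^{-r/2}$ and $F_-(r)=1-e^{-r/4}$. Set
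$$f(x,z)=z\,\sqrt{\frac{w(x)F_+(|z|^2)+(1-w(x))F_-(|z|^2)}{|z|^2}}.$$
This map is injective in $z$ and extends analytically to $z=0$. The effect $Y$ is uniform on the unit disk and independent of $X$. Replacing $w$ by $1$, and $Z$ by a standard Gaussian independent of $X$, gives the same observational distribution and no causal effect. In the first model, $\mathbb E|f(x,Z)|^2$ is strictly increasing in $x$.

**Item 4.** Let $X=Q=\pm1$ and $Z\mid Q\sim\mathcal N(Q,1)$. The model $Y=Z$ has the same observational distribution as $Y=X+\tilde Z$ with $\tilde Z\sim\mathcal N(0,1)$ independent of $X$. Only the second has a causal effect.

**Counterfactuals.** Let $X\sim\mathcal N(0,1)$ and $Z\sim\mathcal N(0,I_2)$ be independent, and let $R_x$ be the rotation by the angle $x$. The models $Y=Z$ and $Y=R_XZ$ satisfy the assumptions of Theorem 3.8 and have the same observational distribution. Their counterfactual maps are the identity and $R_{x'-x}$. ∎
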